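# The Runtime Exponent of Exact MMOSPA Estimation from Particles: A Faster Algorithm and Conditional Lower Bounds

Claude

*Autonomous unpublished manuscript*

***Abstract*—The minimum mean optimal sub-pattern assignment (MMOSPA) estimate locates $n$ targets in $\mathbb R^d$ without labeling them. For a density given by $N$ particles, the known exact algorithm has runtime $\mathcal O((N(n!)^2)^{nd-1})$. For all $n,d\ge2$, we reduce this to $\mathcal O((c^nN)^{(n-1)d-1}\log N)$ arithmetic operations, where $c$ is an absolute constant. We then show that the new exponent is conditionally optimal for every fixed $n\ge6$ and $d\ge3$. Any further decrease would beat exhaustive search by an exponential factor for CNF satisfiability with polynomially many clauses of unbounded width. For the other $n\ge3$ and $d\ge2$, the same barrier is proved at the exponent $(n-1)(d-1)$. The central step is the construction of target configurations near which the MOSPA cost can be made flat.**

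***Index Terms*—Target tracking, MMOSPA estimation, Wasserstein barycenter, hyperplane arrangement, fine-grained complexity.**

## I. Introduction

Suppose that several targets pass close to each other while a particle filter tracks them. Afterwards, the particles may agree on the occupied locations but disagree on which target occupies which. Their average then lies between the targets. The MMOSPA estimate [1], based on the OSPA metric [2], avoids this by reordering the targets within each particle before averaging. The difficulty is to choose all the orderings together.

Baum, Willett, and Hanebeck [3] showed that it suffices to inspect one point in each cell of a hyperplane arrangement. For $N$ particles and $n$ targets of dimension $d$, their main theorem gives the runtime
$$\mathcal O\big((N(n!)^2)^{nd-1}\big).\tag{1}$$
They lowered the exponent to $d-1$ for two targets, and sorting solves the case $d=1$. Related enumeration methods exist for Minkowski sums [4], [5] and convex combinatorial optimization [6]. Unrestricted Wasserstein barycenters can be computed in polynomial time in fixed dimension [7], but they may have more than $n$ atoms.

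Hardness is known when $n$ or $d$ grows. Finding sparse barycenters is NP-hard for three planar point clouds [8]. The two-target problem amounts to maximizing the Euclidean norm over a zonotope, which is W[1]-hard in the dimension [9], [10]. These results do not determine the exponent of $N$ for given $n$ and $d$.

### A. Contribution

Throughout, let
$$k:=(n-1)d-1.$$
Theorem 1 replaces (1) by $\mathcal O((c^nN)^k\log N)$ for all $n,d\ge2$, with no general-position assumption. The gain in the exponent is elementary, as it comes from centering the particles. The factorials are removed by a divide-and-conquer argument.

Our main result is that the exponent $k$ is conditionally optimal for all fixed $n\ge6$ and $d\ge3$ (Corollary 1). Table I summarizes the exponents.

**Table I.** Exponents of $N$ for fixed $n,d$, ignoring logarithms.

| Case | Algorithm of [3] | Theorem 1 | Lower bound under CNF-SETH |
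|---|---|---|---|
| $n\ge6$, $d\ge3$ | $nd-1$ | $(n-1)d-1$ | $(n-1)d-1$ |
| other $n\ge3$, $d\ge2$ | $nd-1$ | $(n-1)d-1$ | $(n-1)(d-1)$ |
| $n=2$, $d\ge3$ | $d-1$ | $d-1$ | $d-1$ |

Here, *CNF-SETH* is the hypothesis that no fixed $\delta>0$ allows satisfiability of CNF formulas with $\nu$ variables and polynomially many clauses of *arbitrary width* to be decided in time $\mathcal O(2^{(1-\delta)\nu})$. The width matters because a subexponential algorithm for fixed width has been announced; see the discussion in [11]. We do not assume that fixed-width satisfiability is hard, and we state our lower bounds as unconditional reductions.

Two devices in our reduction also occur in the zonotope reductions of [9]: perturbing an interior point of a cone, and expanding around one dominant generator. The new obstacle is that, with many targets, reordering a particle can move the estimate only in restricted directions. Section VI constructs configurations at which these directions are nevertheless rich enough.

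### B. Overview

Section II states the problem, and Section III collects geometric tools. Section IV gives the algorithm. Section V derives a lower bound from any *flat* configuration. Sections VI and VII construct such configurations, and Section VIII concludes.

## II. Problem Description

A multi-target state is a matrix $X\in\mathbb R^{n\times d}$ with one row per target. We use the Frobenius inner product and norm. The matrix $P_\pi X$, whose rows are permuted by $\pi$, is called a *copy* of $X$. We are given $N\ge2$ particles $X_i$ with weights $w_i>0$ that sum to one.

*Definition 1 (MMOSPA):* An MMOSPA estimate is a minimizer $Y\in\mathbb R^{n\times d}$ of
$$\frac1n\sum_{i}w_i\min_\pi\|Y-P_\pi X_i\|^2.\tag{2}$$

The following reformulation is standard.

*Lemma 1:* The MMOSPA estimates are the longest among the sums $S=\sum_iw_iX_i'$, where $X_i'$ is a copy of $X_i$. In a longest sum, $X_i'$ is the only copy of $X_i$ that maximizes $\langle S,\cdot\rangle$.

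*Proof:* The first claim follows from
$$\sum_iw_i\|Y-X_i'\|^2=\|Y-S\|^2-\|S\|^2+\sum_iw_i\|X_i\|^2 .$$
If a copy $X\ne X_i'$ satisfied $\langle S,X-X_i'\rangle\ge0$, then $S+w_i(X-X_i')$ would be longer than $S$. □

Let $\mathcal U\subset\mathbb R^n$ consist of the vectors with coordinate sum zero, and let $\mathcal U_J$ consist of those supported on an index set $J$. The space $E:=\mathcal U^d$ of centered states has dimension $k+1$. Permutations preserve $E$ and fix $E^\perp$ pointwise. Hence, an algorithm may center all particles and add their mean centroid back at the end.

## III. Brief Introduction to Arrangements and Ample Sets

A central arrangement of $m$ hyperplanes in $E$ has at most
$$M:=2\sum_{i\le k}\binom mi\tag{3}$$
cells [12]. A point in each cell can be found with $\mathrm{poly}(m,k,M)$ operations as follows. Insert the hyperplanes one at a time, and solve the problem recursively inside each new hyperplane. Push the resulting points slightly to both sides, and keep one point per cell. There are at most $M$ recursive calls.

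For a Euclidean space $T$, let $\mathrm{Sym}(T)$ be its space of self-adjoint operators. We write $Z\otimes Z$ for the operator $u\mapsto\langle Z,u\rangle Z$.

*Definition 2:* A set $\mathcal Z\subset T$ is *ample in $T$* if the convex cone generated by $\{Z\otimes Z: Z\in\mathcal Z\}$ contains a neighborhood of the identity $I$ in $\mathrm{Sym}(T)$.

This is Voronoi's condition of being perfect and eutactic, known from lattice theory [13].

*Lemma 2:*

(a) $\mathcal Z$ is ample if and only if zero is the only quadratic form $Q$ on $T$ with $Q\ge0$ on $\mathcal Z$ and $\operatorname{tr}Q\le0$.

(b) Let subspaces $T_\delta$ of a Euclidean space converge to $T$ as $\delta\to0$. Suppose that every element of an ample set in $T$ is a limit of elements of $\mathcal Z_\delta\subset T_\delta$. Then $\mathcal Z_\delta$ is ample in $T_\delta$ for all small $\delta$.

*Proof:* Part (a) is the separating hyperplane theorem. If (b) failed, (a) would give forms of unit norm along a sequence $\delta\to0$. A limit point of these forms would contradict (a) in $T$. □

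We also use the identity
$$\sum_{\{i,j\}\subset J}Q(e_i-e_j)=|J|\operatorname{tr}(Q|_{\mathcal U_J}).\tag{4}$$
By polarization, a form that vanishes on all these differences vanishes on $\mathcal U_J$.

## IV. General Algorithm

In this section, all particles are centered. The basic operation is a sweep of a two-dimensional subspace.

Let $h_1,\dots,h_t\in E$ be linearly independent, with $0\le t\le k-1$. Extend them arbitrarily to $k-1$ independent vectors, and apply Gram–Schmidt orthogonalization to obtain $v_1,\dots,v_{k-1}$. Let $\Pi\subset E$ be the plane orthogonal to these vectors. For $Y\in\Pi$, the *response* of a particle is its copy $X$ that lexicographically maximizes
$$\big(\langle Y,X\rangle,\langle v_{k-1},X\rangle,\dots,\langle v_1,X\rangle\big).$$
The response is unique outside finitely many lines. The *sweep* of $(h_1,\dots,h_t)$ rotates $Y$ in $\Pi$ and visits the weighted sums of the responses.

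To implement it, project the copies of each particle onto $\Pi$ and compute their convex hull. Label each hull vertex with the lexicographically best copy above it. Then sort the edge normals of all hulls by angle, and update the sum at each normal. This takes $(n!\,d)^{\mathcal O(1)}N\log N$ operations.

*Lemma 3:* Let $\mathcal H\subset E$ be finite, and let $C=\{Y\in E:\langle h,Y\rangle\ge0\text{ for all }h\in\mathcal H\}$ have nonempty interior. Suppose that each particle has a copy $X_i'$ that maximizes $\langle Y,\cdot\rangle$ for all $Y\in C$. Then the sweep of some sequence from $\mathcal H$ visits $\sum_iw_iX_i'$.

*Proof:* Choose faces $C=F_0\supset\dots\supset F_t$, where $F_j=F_{j-1}\cap h_j^\perp$ is a facet of $F_{j-1}$ and $h_j\in\mathcal H$. Stop when $t=k-1$ or when $F_t$ is a linear space. For $j\le t$, the vector $v_j$ is an inner normal of $F_j$ within the span of $F_{j-1}$. The relative interior of $F_t$ meets $\Pi$ in a nonempty open set. Take $Y$ in this set.

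For a copy $X\ne X_i'$, the form given by $h=X_i'-X$ is nonnegative on $C$. If it does not vanish on $F_t$, then $\langle h,Y\rangle>0$. Otherwise, let $j\ge1$ be minimal with $h\perp F_j$. Then $h$ is orthogonal to $Y,v_{k-1},\dots,v_{j+1}$, and $\langle h,v_j\rangle>0$. In both cases $X_i'$ beats $X$, so $X_i'$ is the response. □

It remains to find a short list of sequences to sweep. We use the halving idea behind the $2^{\mathcal O(n)}$ bound of Hrubeš and Yehudayoff for planar shadows of the Birkhoff polytope [14].

*Theorem 1:* There is an absolute constant $c$ such that, for all $n,d\ge2$, an exact MMOSPA estimate can be computed deterministically with
$$\mathcal O\big((c^nN)^{(n-1)d-1}\log N\big)$$
arithmetic operations and comparisons.

*Proof:*

*Step 1: An assignment routine for one particle.* For $0\le\ell\le\lceil\log_2n\rceil$, level $\ell$ consists of all pairs $(J,J')$ of index sets with
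$$|J|=|J'|\in\{\lfloor n/2^\ell\rfloor,\lceil n/2^\ell\rceil\}.$$
Given $Y\in E$ and a particle $X$, with rows $y_j$ and $x_j$, we find for each pair a bijection $\tau:J\to J'$ that maximizes $\sum_{j\in J}\langle y_j,x_{\tau(j)}\rangle$.

We start at the last level, which is trivial. At any other level, split $J$ into halves in a fixed way. Each corresponding split of $J'$ gives a candidate composed of two solutions from level $\ell+1$. Compare all pairs of candidates, and break ties by a fixed order.

Each comparison tests the sign of a linear form in $Y$. The forms at one level are determined by the outcomes at the levels already processed. With $s=\lceil n/2^\ell\rceil$, their number is at most $m_\ell:=2(en/s)^{2s}4^s$. Since $n/2^\ell\le s\le2n/2^\ell$, we have $\log m_\ell=\mathcal O((\ell+1)n/2^\ell)$. Therefore,
$$\prod_\ell m_\ell=2^{\mathcal O(n)}.\tag{5}$$

Call $Y$ *generic* if none of the finitely many nonzero forms that can occur vanishes at $Y$. For generic $Y$, let $\mathcal H_i(Y)\subset E$ contain the nonzero forms tested for particle $i$, oriented to be positive at $Y$. This set has $2^{\mathcal O(n)}$ elements.

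*Step 2: The algorithm.* For each sequence $(i_1,\dots,i_t)$ of particle indices, with $0\le t\le k-1$ and repetitions allowed, run the $t$ routines together for an unknown $Y$. At level $\ell$, branch over the cells of the at most $km_\ell$ hyperplanes being tested. By (3), there are at most $2(em_\ell)^k$ cells. By (5), $2^{\mathcal O(nk)}$ operations produce a list containing all tuples
$$\big(\mathcal H_{i_1}(Y),\dots,\mathcal H_{i_t}(Y)\big),\qquad Y\text{ generic}.$$
For each listed tuple, sweep every independent sequence that takes its $j$-th vector from the $j$-th set. Return the longest sum visited.

There are $2^{\mathcal O(nk)}N^{k-1}$ sweeps in total. As $k\ge\max\{n/2,d-1\}$, each costs $2^{\mathcal O(nk)}N\log N$. This gives the stated bound.

*Step 3: Correctness.* Every visited sum is a weighted sum of copies. Let $S$ be a longest sum. By Lemma 1, the best copies at a generic $Y$ near $S$ have weighted sum $S$. Let $C$ be the cone defined by $\bigcup_i\mathcal H_i(Y)$. All routines run identically throughout its interior, so the same copies are best on all of $C$. Lemma 3 gives a sequence whose sweep visits $S$, and Step 2 sweeps this sequence. □

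*Remark 1:* For fixed $n,d$, equal weights, and polynomially bounded integer coordinates, all numbers in the algorithm have $\mathcal O(\log N)$ bits. Theorem 1 then holds on a word RAM, which is the model used from here on.

## V. Lower Bounds from Flat Configurations

From now on, $n$ and $d$ are fixed. A *configuration* is a rational matrix $Y\in\mathbb R^{n\times d}$ with distinct rows. The space
$$T=T(Y):=\{Z\in E:\langle Y,Z\rangle=0\}$$
has dimension $k$.

*Definition 3:* A *switch* at $Y$ is a pair $(X,\pi)$ with $\pi\ne\mathrm{id}$ such that the maximizers of $\sigma\mapsto\langle Y,P_\sigma X\rangle$ are exactly $\mathrm{id}$ and $\pi$. Its *jump* is $P_\pi X-X\in T$. Let $\mathcal K(Y)\subset\mathrm{Sym}(T)$ be the convex cone generated by the operators $Z\otimes Z$, where $Z$ is a jump.

For fixed $\pi$, the switches form a relatively open subset of a rational hyperplane. Thus, rational switches are dense.

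*Definition 4:* A configuration $Y$ is *$r$-flat* if

1. the permutation of some switch at $Y$ is an $n$-cycle, and
2. the interior of $\mathcal K(Y)$ contains an operator $H$ with $I-H\succeq0$ and $\dim\ker(I-H)\ge r$.

Intuitively, a switch adds a concave kink to the cost (2), and many small kinks act like a concave quadratic. Condition 2 says that they can cancel the convex term $\|Y\|^2$ in $r$ directions, with room left to encode a formula.

Condition 1 supplies an open set of jumps. Let $(X_*,\pi_*)$ be a switch with an $n$-cycle and jump $Z_*$. Then $P_{\pi_*}-I$ has an inverse $\Gamma$ on $E$. For all small $Z\in T$,
$$(X_*+\Gamma Z,\pi_*)\ \text{ is a switch with jump }Z_*+Z,\tag{6}$$
because the tie is preserved and the other inequalities are strict.

We first encode a formula as a sparse trigonometric polynomial. The approximation of clauses by Chebyshev polynomials is due to Nisan and Szegedy [15].

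*Lemma 4:* Fix $r$. Consider a CNF formula with $\nu$ variables and $1\le m\le2^{\nu^{1/3}}$ clauses, and let $\mathrm{opt}$ be the largest fraction of simultaneously satisfiable clauses. There are an integer $K=2^{\nu/r+o(\nu)}$ and a function
$$g(t)=\sum_{\xi\in\Xi}a_\xi e^{2\pi\mathrm i\langle\xi,t\rangle},\qquad g:\mathbb R^r\to[0,1],$$
with the following properties.

- The frequencies satisfy $\Xi\subset K^{-1}\mathbb Z^r\cap[-\nu,\nu]^r$ and $|\Xi|=2^{o(\nu)}$, and $|a_\xi|\le1$.
- The maximum $g^*$ of $g$ is attained in $\{0,\dots,K-1\}^r$, and $\mathrm{opt}-\frac1{8m}\le g^*\le\mathrm{opt}$.
- The set $\Xi$, and the coefficients to $\mathcal O(\nu)$ bits, are computable in time $2^{o(\nu)}$.

*Proof:* With the Chebyshev polynomial $C_D$ of degree $D$, put
$$P(z)=\left(\frac{C_D(1+(1-z)/\nu)}{C_D(1+1/\nu)}\right)^2 .$$
Then $P(0)=1$. Since $C_D(1+1/\nu)\ge\frac12(1+\nu^{-1/2})^D$, some $D=\mathcal O(\nu^{5/6})$ gives $0\le P\le1/(8m)$ on $[1,\nu]$. For an assignment $x$, let $F(x)$ be the average over all clauses of $1-P(z)$, where $z$ counts the true literals of the clause. Then $F(x)\in[0,1]$, and $F(x)$ lies below the fraction of satisfied clauses by at most $1/(8m)$. Moreover, $F$ is a polynomial of degree at most $2D$.

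Take the first primes $p_1,\dots,p_s$, as few as possible, with $\sum_l\lfloor\log_2p_l\rfloor\ge\nu/r$. Then $s=o(\nu)$, $p_s=\nu^{\mathcal O(1)}$, and $K:=\prod_lp_l=2^{\nu/r+o(\nu)}$. Distribute the variables into blocks $(j,l)$, with $j\le r$ and $l\le s$, of size at most $\lfloor\log_2p_l\rfloor$. For each block, fix a surjection from the residues modulo $p_l$ onto its assignments.

The Fejér kernel
$$\phi_p(z)=\Big|\frac1p\sum_{a=0}^{p-1}e^{2\pi\mathrm iaz/p}\Big|^2$$
satisfies $\sum_{b=0}^{p-1}\phi_p(z-b)=1$ for all real $z$. At integers, it is the indicator of divisibility by $p$. Given $t\in\mathbb R^r$, let each block $(j,l)$ independently draw the residue $b$ with probability $\phi_{p_l}(t_j-b)$. Define $g(t)$ as the expected value of $F$ at the resulting assignment.

Then $0\le g\le\max F$. By the Chinese remainder theorem, $\max F$ is attained in $\{0,\dots,K-1\}^r$. Each monomial of $F$ involves at most $2D$ blocks. Expanding the expectations therefore gives $\nu^{\mathcal O(D)}=2^{o(\nu)}$ terms, with frequencies as claimed. After equal frequencies are merged, $|g|\le1$ implies $|a_\xi|\le1$. □

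*Theorem 2:* Suppose that an $r$-flat configuration in $\mathbb R^{n\times d}$ exists, where $r\ge2$, and let $0<\varepsilon\le1$. Assume that exact MMOSPA estimates can be computed in time $\mathcal O(N^{r-\varepsilon})$ for equally weighted particles with integer coordinates of magnitude at most $N^{11}$. Then Max-SAT with $\nu$ variables and at most $2^{\nu^{1/3}}$ clauses of arbitrary width can be solved in time $2^{(1-\varepsilon/r)\nu+o(\nu)}$.

*Proof:*

*Step 1: Data independent of the formula.* Let $Y$ and $H$ be as in Definition 4. Write $I-H$ as a sum of at most $k-r$ operators $Z\otimes Z$ with $Z\in T$, and approximate these $Z$ by rational elements of $T$. In this way we may take $H$ rational.

Since $H$ is an interior point, finitely many rational switches, with jumps $Z^{(i)}$, generate a neighborhood of $H$. Every $H'$ near $H$ can then be written as $\sum_i\lambda_iZ^{(i)}\otimes Z^{(i)}$ with bounded $\lambda_i\ge0$, by solving a constant number of linear systems.

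Fix a rational switch $(X_*,\pi_*)$ as in (6). Choose independent rational $V_1,\dots,V_r\in\ker(I-H)$, scaled so that $\langle Z_*,V_j\rangle\in\mathbb Z$. Let $V_1^*,\dots,V_r^*$ be the dual basis of their span. All constants below depend only on these data, and $\nu$ is assumed large.

*Step 2: A sum of convex ridge functions.* Take $g$ from Lemma 4. For a sufficiently large integer $\Lambda=\mathcal O(\nu)$, (6) shows that all
$$Z_\xi:=Z_*+\Lambda^{-1}\sum_j\xi_jV_j^*,\qquad\xi\in\Xi,$$
are jumps of switches from a fixed compact family. Let $\mu=c_0/(\Lambda^2|\Xi|)$, with a small rational constant $c_0>0$. For $u\in T$, put $t_j(u)=\langle V_j^*,u\rangle$ and
$$\Phi(u):=\tfrac12\langle u,Hu\rangle+\mu\,g(t(u))\cos\big(2\pi\Lambda\langle Z_*,u\rangle\big).$$
As $I-H\succeq0$ and $g\ge0$,
$$\Phi(u)-\tfrac12\|u\|^2\le\mu g^*.\tag{7}$$
Equality holds at $u^*=\sum_jt_j^*V_j$, where $t^*\in\{0,\dots,K-1\}^r$ maximizes $g$.

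For small $c_0$, Step 1 gives a representation
$$H-40\mu\Lambda^2\sum_\xi Z_\xi\otimes Z_\xi=\sum_i\lambda_iZ^{(i)}\otimes Z^{(i)}.$$
Consequently,
$$\Phi(u)=\sum_i\frac{\lambda_i}2\langle Z^{(i)},u\rangle^2+\sum_\xi f_\xi(\langle Z_\xi,u\rangle),\qquad f_\xi(z)=\mu\big(\operatorname{Re}(a_\xi e^{2\pi\mathrm i\Lambda z})+20\Lambda^2z^2\big).$$
These $2^{o(\nu)}$ univariate functions are convex, because $4\pi^2<40$. The suprema of their second derivatives sum to $\mathcal O(1)$.

*Step 3: Discretization.* Choose an integer $R=\mathcal O(K)$ with $R\ge K$ such that $|\langle Z,u^*\rangle|\le R$ for all jumps $Z$ in use, whatever $t^*$ is. Interpolate each univariate function linearly on a grid of spacing $\Delta$ in $[-R,R]$, and extend its first and last chords.

The interpolant of a convex function $f$ is at least $f$ on $[-R,R]$. It is at most $f+\Delta^2\sup f''$ everywhere. We obtain a function
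$$\Psi(u)=a+\langle L,u\rangle+\sum_{j=1}^{N-1}\omega_j\max\{0,\langle Z_j,u\rangle-c_j\},$$
where $L\in T$, $\omega_j\ge0$, and $Z_j$ is the jump of a switch $(X_j,\pi_j)$ from a fixed compact family. For a sufficiently large integer $1/\Delta=2^{o(\nu)}$, (7) yields
$$\Theta:=\max_{u\in T}\big(\Psi(u)-\tfrac12\|u\|^2\big)\in\Big[\mu g^*,\ \mu g^*+\frac\mu{8m}\Big].\tag{8}$$
Here $N=2^{\nu/r+o(\nu)}$ and $N\ge R$. The quantities $\|L\|$, $|c_j|$, and $\sum_j\omega_j$ are all $\mathcal O(N)$.

For $J\subset\{1,\dots,N-1\}$, let $L_J=L+\sum_{j\in J}\omega_jZ_j$. Maximizing over $u$ for each set $J$ of active terms gives
$$\Theta-a=\max_J\Big(\tfrac12\|L_J\|^2-\sum_{j\in J}\omega_jc_j\Big).\tag{9}$$

*Step 4: The particles.* Let $\eta=N^{-4}$ and $b_j=\langle Y,Y-P_{\pi_j}Y\rangle$. The numbers $b_j$ take finitely many values, and they are positive because $Y$ has distinct rows. Define
$$\tilde X_j=\eta\omega_j\Big(X_j+\frac{\eta c_j}{b_j}Y\Big)\quad(1\le j<N),\qquad\tilde X_0=Y+\eta L-\sum_{j\ge1}\tilde X_j .$$
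By Lemma 1, an MMOSPA estimate for these equally weighted particles yields a longest sum $S=\sum_jP_{\sigma_j}\tilde X_j$. A common permutation preserves length, so we may assume $\sigma_0=\mathrm{id}$. Then $\|S-Y\|=\mathcal O(\eta N)$.

If $j\ge1$ and $\omega_j>0$, Lemma 1 says that $\sigma_j$ maximizes $\langle S,P_\sigma(X_j+\eta c_jY/b_j)\rangle$. This differs from $\langle Y,P_\sigma X_j\rangle$ by $\mathcal O(\eta N)$. In our compact family of switches, permutations other than $\mathrm{id}$ and $\pi_j$ lose by a fixed margin. Hence $\sigma_j\in\{\mathrm{id},\pi_j\}$.

It therefore suffices to consider the sums $S_J$ in which exactly the particles $j\in J$ are permuted by $\pi_j$:
$$S_J=Y+\eta L_J+\eta^2\sum_{j\in J}\frac{\omega_jc_j}{b_j}(P_{\pi_j}Y-Y).$$
Since $L_J\perp Y$,
$$\tfrac12\|S_J\|^2=\tfrac12\|Y\|^2+\eta^2\Big(\tfrac12\|L_J\|^2-\sum_{j\in J}\omega_jc_j\Big)+\mathcal O(\eta^3N^3).$$
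With (9), the longest sum satisfies
$$\tfrac12\|S\|^2=\tfrac12\|Y\|^2+\eta^2\big(\Theta-a+\mathcal O(1/N)\big).\tag{10}$$

*Step 5: Rounding and runtime.* Approximate every coordinate within $N^{-10}$ by a multiple of $N^{-10}$. Each sum changes by $\mathcal O(N^{-9})=\mathcal O(\eta^2/N)$, so (10) remains valid. Scaling by $N^{10}$ gives integers of magnitude at most $N^{11}$.

The construction takes time $N2^{o(\nu)}$. One exact MMOSPA computation then determines $\Theta$ up to $\mathcal O(1/N)=o(\mu/m)$. By (8) and Lemma 4, $|\Theta/\mu-\mathrm{opt}|\le1/(8m)$, so rounding recovers $\mathrm{opt}$. As $r-\varepsilon\ge1$, the total time is $2^{(1-\varepsilon/r)\nu+o(\nu)}$. □

## VI. Matching Bound: At Least Six Targets in at Least Three Dimensions

We obtain switches from the correspondence between least-squares assignments and power diagrams [16].

*Lemma 5:* Suppose that every row $y_j$ of a configuration $Y$ is a vertex of the convex hull of the rows. Take a cyclic sequence of at least two distinct indices, functions $f_j(p)=\langle y_j,p\rangle+c_j$ for its members, and a point $p_{ij}$ for each step $i\to j$. Suppose that $f_i$ and $f_j$ are exactly the largest of these functions at $p_{ij}$. Then
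$$\sum_{i\to j}(e_i-e_j)p_{ij}^T$$
is the jump of a switch whose permutation is a single cycle on these indices.

*Proof:* Give each remaining index $j$ an offset $c_j$ so negative that $f_j$ is not largest at any $p_{ij}$. As $y_j$ is a vertex, $f_j$ is still the unique largest function at some point. Use this point as row $j$ of $X$. For each step $i\to j$, use $p_{ij}$ as row $j$.

The offsets add the same constant to every assignment. Thus, an assignment is optimal exactly when it sends every point to a function that is largest there. There are two such assignments: all $p_{ij}$ go to $j$, or all go to $i$. □

*Theorem 3:* For all $n\ge6$ and $d\ge3$, there is a $k$-flat configuration.

*Proof:* Split the indices into two *layers* $A$ and $B$ whose sizes differ by at most one. Both sizes are at least three. For $a\in A$ and $b\in B$, define
$$\gamma_a=(a,\kappa a^2,0,\dots,0),\qquad\gamma_b=(\kappa b^2,b,0,\dots,0)\quad\text{in }\mathbb R^{d-1},$$
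$$y_a=(\delta\gamma_a,0),\qquad y_b=(\delta\gamma_b,1)\quad\text{in }\mathbb R^d.$$
We will choose first $\kappa$ and then $\delta$ as small positive rationals. We show that the jumps are ample in $T(Y)$, so that Definition 4 holds with $H=I$.

A *tour* consists of a cyclic sequence of at least two distinct indices, offsets $c_j$, and a point $q_{ij}\in\mathbb R^{d-1}$ for each step. A member $j$ *wins* at $q$ if it maximizes $\langle\gamma_j,q\rangle+c_j$ among the members of the sequence in its own layer. We require that $i$ and $j$ win at $q_{ij}$, and that no other member of their layer or layers does. The *vector* of the tour is
$$W=\sum_{i\to j}(e_i-e_j)q_{ij}^T\in\mathcal U^{d-1}.$$

*Step 1: For $\kappa=0$, the tour vectors are ample in $\mathcal U^{d-1}$.* We use two kinds of tours.

(i) Start at $a\in A$ and traverse all of $B$ in increasing order. Any points whose second coordinates increase strictly along the steps are allowed. Indeed, the offsets can place the breakpoints between consecutive winners at the steps inside $B$. Hence, the second column of $W$ ranges over a nonempty open cone in $\mathcal U_{B\cup\{a\}}$. Independently, all other columns are arbitrary in that space.

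(ii) Take $a\to b\to a'\to b'\to a$, with $a<a'$ in $A$, distinct $b,b'\in B$, and zero offsets. Only the signs of the first two coordinates of the points are prescribed. Let the first coordinates tend to $-1,0,1,0$, and let all others tend to zero. In the limit, the first column of $W$ is $(e_{a'}-e_a)+(e_b-e_{b'})$, and the other columns vanish.

Both kinds have mirror images, in which the layers and the first two coordinates are exchanged.

Let $Q\ge0$ on the tour vectors, and hence on their limits, with $\operatorname{tr}Q\le0$. Write $Q_l$ for its restriction to column $l$. We claim that $\operatorname{tr}Q_l\ge0$, with equality only if $Q_l=0$.

For $l\ge3$, (i) and its mirror image give $Q_l(e_i-e_j)\ge0$ for all $i,j$. The claim follows from (4).

For $l=1$, put $\alpha=|A|$ and $\beta=|B|$. Decompose $\mathcal U$ orthogonally into $\mathcal U_A$, $\mathcal U_B$, and the line through $\mathbf 1_A/\alpha-\mathbf 1_B/\beta$. Let $\tau_A,\tau_B,\tau_0$ be the traces of $Q_1$ on these spaces. By (i), $Q_1$ is positive semidefinite on each $\mathcal U_{B\cup\{a\}}$. Thus $\tau_B\ge0$ and
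$$\Sigma_1:=\sum_{a\in A}Q_1(e_a-\mathbf 1_B/\beta)=\tau_A+\frac n\beta\tau_0\ge0 .$$
Using (ii) with both orders of $b,b'$ gives
$$Q_1(e_a-e_{a'})+Q_1(e_b-e_{b'})\ge0.\tag{11}$$
Averaging (11) with the help of (4) yields
$$\Sigma_2:=\frac{\tau_A}{\alpha-1}+\frac{\tau_B}{\beta-1}\ge0 .$$
Now
$$\operatorname{tr}Q_1=\frac\beta n\Sigma_1+\frac{\alpha(\alpha-1)}n\Sigma_2+\Big(1-\frac{\alpha(\alpha-1)}{n(\beta-1)}\Big)\tau_B .$$
The last coefficient is positive. Indeed, $\alpha\le\beta+1$ and $\beta\ge3$ imply $\frac\alpha n\cdot\frac{\alpha-1}{\beta-1}\le\frac47\cdot\frac32<1$. Hence $\operatorname{tr}Q_1\ge0$.

If equality holds, then $\tau_B=\Sigma_1=\Sigma_2=0$. The first two equations and semidefiniteness make $Q_1$ vanish on every $\mathcal U_{B\cup\{a\}}$. The third forces equality in (11). Thus $Q_1$ vanishes on all differences, and $Q_1=0$. The case $l=2$ is the mirror image. This proves the claim, and $\operatorname{tr}Q\le0$ now gives $Q_l=0$ for all $l$.

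Let $G$ be the bilinear block of $Q$ between two different columns. In (i), at least one of these columns is arbitrary, so its sign can be reversed. The other ranges over a nonempty open set. Therefore, $G$ vanishes when both arguments lie in $\mathcal U_{B\cup\{a\}}$. By the mirror image, the same holds for $\mathcal U_{A\cup\{b\}}$. For all $a,a'\in A$ and $b,b'\in B$, it follows that
$$G(e_a-e_b,e_{a'}-e_{b'})=G(e_a-e_b,e_{a'}-e_b)+G(e_a-e_b,e_b-e_{b'})=0 .$$
These differences span $\mathcal U$. Hence $Q=0$, and Lemma 2(a) applies.

*Step 2: Choice of $\kappa$.* Each point of a tour is subject to strict inequalities and at most one linear equation with nonzero normal. Every tour for $\kappa=0$ therefore persists for small $\kappa$, after its points are moved by $\mathcal O(\kappa)$. By Lemma 2(b), the tour vectors remain ample.

For $\kappa=0$, there is also a tour through all indices. Traverse $A$ and then $B$ in increasing order, with increasing breakpoints in each layer. The two steps between layers are feasible because the winners in $A$ and $B$ depend on different coordinates.

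Fix $\kappa>0$ so small that this tour persists, the tour vectors are ample, and no $\gamma_a-\gamma_{a'}$ is parallel to any $\gamma_b-\gamma_{b'}$ (for $a\neq a'$, $b\neq b'$). Each layer now lies on a parabola, so no three of its points are collinear. Moreover, all $y_j$ are vertices of their convex hull.

*Step 3: From tours to switches.* Given a tour, choose numbers $\rho_{ij}$ that are negative on steps inside $A$, positive on steps inside $B$, and zero on steps between layers. Use the offsets $\delta c_j$ in Lemma 5.

On steps inside a layer, take $p_{ij}=(q_{ij},\rho_{ij})$. For small $\delta$, the other layer loses there. On steps between layers, append to $q_{ij}$ the last coordinate, of order $\mathcal O(\delta)$, that makes $f_i=f_j$. Lemma 5 now applies. In particular, the tour through all indices gives a switch with an $n$-cycle.

As $\delta\to0$, the jumps converge to
$$(W,v),\qquad v=\sum_{i\to j}\rho_{ij}(e_i-e_j),\tag{12}$$
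and $T(Y)$ converges to $T_0=\mathcal U^{d-1}\times(\mathcal U_A\oplus\mathcal U_B)$. By Lemma 2(b), it remains to prove that the matrices (12) are ample in $T_0$.

*Step 4: The diagonal blocks.* Let
$$Q(W,v)=Q'(W)+2G(v,W)+Q''(v)$$
be nonnegative on (12), with $\operatorname{tr}Q\le0$. By continuity, we may set any $\rho_{ij}$ to zero. We may also scale $W$ to zero, by scaling the points and offsets together.

Tours with two members show that $Q''\ge0$ on differences within a layer. So $\operatorname{tr}Q''\ge0$ by (4), and $\operatorname{tr}Q'\le0$. Step 2 gives $Q'=0$. Then $\operatorname{tr}Q''=0$, and $Q''$ vanishes on $\mathcal U_A$ and on $\mathcal U_B$.

From now on, $a,a',a''\in A$ and $b,b'\in B$ are distinct. By Step 2, every cyclic order of $\{a,a',b\}$, $\{a,a',b,b'\}$, or $\{a,a',a'',b\}$ is a tour with zero offsets. The tour $(a,a',b,b')$ gives $v=(e_{a'}-e_a)+(e_b-e_{b'})$. Exchanging $b$ and $b'$ shows that the cross term of $Q''$ vanishes. Hence $Q''=0$.

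*Step 5: The mixed block.* Fix $b_0\in B$. Define vectors $g_j=g_j^{aa'}\in\mathbb R^{d-1}$ by
$$G\big(e_{a'}-e_a,(e_i-e_j)q^T\big)=\langle g_i-g_j,q\rangle,\qquad g_{b_0}=0 .$$
In a tour with zero offsets, the points can be chosen and scaled independently. If such a tour contains $a\to a'$, then $Q\ge0$ therefore implies
$$\langle g_i-g_j,q\rangle\ge0\quad\text{for each step }i\to j\text{ and each point }q\text{ allowed for it}.\tag{13}$$

In the tour $(a,a',b)$, the points allowed for $a'\to b$ and for $b\to a$ form open half-spaces with normal $\gamma_{a'}-\gamma_a$. By (13), both $g_{a'}-g_b$ and $g_a-g_b$ are multiples of this normal. The same then holds for $g_b-g_{b'}$.

In the tour $(a,a',b,b')$, every $q\perp\gamma_b-\gamma_{b'}$ is allowed for $b\to b'$. So $g_b-g_{b'}$ is also a multiple of $\gamma_b-\gamma_{b'}$, and it must vanish. We conclude that
$$g_b^{aa'}=0\ \text{ for all }b\in B,\qquad g_a^{aa'}\in\mathbb R(\gamma_{a'}-\gamma_a).\tag{14}$$

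The step $a''\to b$ of $(a,a',a'',b)$ and the step $b\to a''$ of $(a,a',b,a'')$ allow the same nonempty open cone of points. By (13) and (14), $g_{a''}^{aa'}=0$. This holds for any three distinct indices in $A$, so linearity gives
$$g_a^{aa'}=g_a^{aa''}+g_a^{a''a'}=g_a^{aa''}.$$
By (14), this vector is a multiple of both $\gamma_{a'}-\gamma_a$ and $\gamma_{a''}-\gamma_a$. It is therefore zero. Likewise, $g_{a'}^{aa'}=-g_{a'}^{a'a}=0$.

Thus $G(v,\cdot)=0$ for $v\in\mathcal U_A$. The same argument, with the layers exchanged and $G$ replaced by $-G$, covers $v\in\mathcal U_B$. Hence $Q=0$. □

Theorems 1–3 give the main result.

*Corollary 1:* Fix $n\ge6$ and $d\ge3$. Exact MMOSPA estimation takes $\mathcal O(N^{(n-1)d-1}\log N)$ arithmetic operations. Unless CNF-SETH fails, it cannot be done in time $\mathcal O(N^{(n-1)d-1-\varepsilon})$ for any $\varepsilon>0$. This holds even for equally weighted particles with polynomially bounded integer coordinates.

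## VII. Remaining Cases: Few Targets or Planar States

Nearly collinear targets give a weaker bound that covers the other cases.

*Theorem 4:* For all $n,d\ge2$, there is an $(n-1)(d-1)$-flat configuration.

*Proof:* Let $Y_\kappa$ have the rows $y_j=(\kappa j^2,0,\dots,0,j)$, where $\kappa>0$ is rational. Let $V\subset E$ consist of the matrices whose last column is zero. Then $\dim V=(n-1)(d-1)$.

*Step 1: Limit jumps.* Apply Lemma 5 with zero offsets and points of the form $p_{ij}=(q,-\kappa(i+j)q_1)$, where $q\in\mathbb R^{d-1}$ is chosen separately for each step. In a cycle of length two, every $q$ is allowed. In the cycle $1\to2\to\dots\to n\to1$, it suffices that $q_1>0$ on the last step and $q_1<0$ on the others. The latter cycle gives Condition 1 of Definition 4.

As $\kappa\to0$, these jumps converge to elements of $V$, and their limits are ample in $V$. Indeed, let $Q$ be as in Lemma 2(a). The two-cycles and (4) force all diagonal column blocks of $Q$ to vanish. In the long cycle, the first column ranges over a nonempty open set, and columns $2,\dots,d-1$ are arbitrary. Reversing signs makes the other blocks vanish.

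*Step 2: Correction for positive $\kappa$.* By ampleness, we can choose finitely many limit jumps $Z_i$ such that the $Z_i\otimes Z_i$ span $\mathrm{Sym}(V)$ and represent $I$ with positive coefficients. On a small closed ball $\mathcal B$ around $I$, there are then affine functions $\lambda_i\ge0$ with $\sum_i\lambda_i(M)Z_i\otimes Z_i=M$.

Let $Z_i^\kappa\to Z_i$ be jumps at $Y_\kappa$. By (6), the cone $\mathcal K(Y_\kappa)$ has an interior point $H_\kappa^\circ$, which we scale to have norm at most $\kappa$. For $M\in\mathcal B$, the operator
$$H_\kappa(M)=H_\kappa^\circ+\sum_i\lambda_i(M)\,Z_i^\kappa\otimes Z_i^\kappa$$
is also an interior point. Extend it by zero to $E=V\oplus V^\perp$. It converges to $M\oplus0$ uniformly on $\mathcal B$.

For small $\kappa$, the $V^\perp$ block of $I-H_\kappa(M)$ is therefore positive definite. Its Schur complement satisfies $\Sigma_\kappa(M)=I-M+o(1)$ uniformly. The continuous map $M\mapsto M+\Sigma_\kappa(M)$ sends $\mathcal B$ into itself, so Brouwer's theorem gives an $M$ with $\Sigma_\kappa(M)=0$.

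For this $M$, the operator $I-H_\kappa(M)$ is positive semidefinite, and its kernel has dimension $\dim V$. The kernel lies in the range of $H_\kappa(M)$, and hence in $T(Y_\kappa)$. This is Condition 2. □

Theorem 2 now gives the following bound.

*Corollary 2:* Fix $n,d\ge2$ with $(n,d)\ne(2,2)$. Unless CNF-SETH fails, exact MMOSPA estimation cannot be done in time $\mathcal O(N^{(n-1)(d-1)-\varepsilon})$ for any $\varepsilon>0$.

## VIII. Conclusion

For $n,d\ge2$, exact MMOSPA estimates can be computed with the exponent $(n-1)d-1$, and with $c^n$ in place of $(n!)^2$ in the base. Under CNF-SETH, this exponent is optimal for at least six targets in at least three dimensions. For $3\le n\le5$, and for planar states with $n\ge3$, our upper and lower exponents differ by $n-2$. These cases remain open. By Theorem 2, a better lower bound for any one of them would follow from exhibiting a single flatter configuration.
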